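\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfv}{\mathsf{v}}
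\newcommand{\sfd}{\mathsf{d}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\mo}[2]{\big\|#1\big\|_{L^{#2}(\hat\Omega)}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Neumann Problem of Backward SPDEs on Convex Domains:\\ the Sharp Dimension-Free $L^p$-Range and Optimal Liquidation in Multidimensional Target Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Neumann problem of superparabolic backward stochastic partial differential equations (BSPDEs) on an arbitrary bounded convex domain. The leading coefficients are random, measurable in time and uniformly continuous in space. The total covariance matrix is scalar, and at most a fraction $\rho\in(0,1)$ of it comes from the Wiener process that generates the coefficients. We prove that there is a unique strong $W^{2,p}$-solution whenever $1+\sqrt\rho\le p\le 2$. For every other $p\in(1,\infty)$ this fails on some simplex, whose dimension may depend on $p$ and $\rho$. For Lipschitz coefficients and a uniformly distributed starting point, we deduce an It\^o--Wentzell formula along the reflected diffusion without any pointwise gradient bound, and we solve the optimal liquidation problem in convex target zones. The proof combines Gaussian noise stability, a quantitative stratification of the boundary and a Lyapunov functional.
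\end{abstract}

\section{Introduction}

Fix $T>0$ and a compact convex set $\cD\subset\bR^n$ with nonempty interior. We work on a complete probability space $(\Omega,\bar\sF,\bP)$ carrying four independent objects: Wiener processes $W$ and $B$ of dimensions $d$ and $d'$, a Poisson random measure $\pi$ with finite intensity $\mu(dz)$ on a Borel set $\cZ$, and a random variable $\Upsilon$ uniformly distributed on $\cD$. They generate the augmented filtration $(\bar\sF_t)$. The augmented filtration of $W$ alone is $(\sF_t)$, with predictable $\sigma$-algebra $\sP$. All coefficients will be $\sF$-adapted, and we call $W$ the \emph{common noise}.

In a target zone model, a factor process is kept in $\cD$ by reflection:
\begin{equation}\label{rsde}
dy_t=\beta_t(y_t)\,dt+\sigma_t(y_t)\,dW_t+\bar\sigma_t(y_t)\,dB_t+\nu_t\,dL_t .
\end{equation}
Here $L$ is continuous and increases only when $y_t\in\partial\cD$, and $\nu_t$ is an inward unit normal at $y_t$. If several currencies are tied by bilateral bands, then $\cD$ is a polytope, so corners have to be allowed. We suppose that the total covariance is scalar:
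\begin{equation}\label{scalar}
\sigma\sigma^*+\bar\sigma\bar\sigma^*=2\alpha I,\qquad \alpha=\alpha_t(y;\omega)>0 .
\end{equation}
This is automatic for $n=1$. For $q\in(1,\infty)$, the liquidation problem started at time $t_0$ is to minimize
\begin{equation}\label{cost}
E\bigg[\int_{t_0}^T\Big(\eta_t(y_t)|\xi_t|^q+\lambda_t(y_t)|x_t|^q+\int_\cZ\gamma_t(y_t,z)|\zeta_t(z)|^q\mu(dz)\Big)dt\,\bigg|\,\bar\sF_{t_0}\bigg]
\end{equation}
over $\bar\sF$-predictable, $q$-integrable controls $(\xi,\zeta)$, subject to
\[
dx_t=-\xi_t\,dt-\int_\cZ\zeta_t(z)\,\pi(dt,dz),\qquad x_{t_0}=x\in\bR,\qquad x_T=0 .
\]
Dynamic programming suggests a value function of the form $u_t(y)|x|^q$ and leads to a Neumann problem
\begin{equation}\label{bspde}
\left\{
\begin{aligned}
-du_t&=\big[\alpha\Delta u+\sigma^{ik}D_i\psi^k+F_t(y,u,Du,\psi)\big]\,dt-\psi^k_t\,dW^k_t&&\text{in }\cD,\\
\partial_\nu u_t&=0&&\text{on }\partial\cD,\\
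u_T&=G,
\end{aligned}\right.
\end{equation}
with summation over repeated indices. For problem \eqref{cost} one has $G=\infty$ and $F=\beta\cdot Du+\bF_t(y,u)$, where $q^*=q/(q-1)$ and
\begin{equation}\label{ham}
\bF_t(y,u)=\lambda-(q-1)\eta^{1-q^*}u^{q^*}+\int_\cZ\Big(\min_{\zeta\in\bR}\big\{\gamma|\zeta|^q+u|1-\zeta|^q\big\}-u\Big)\mu(dz).
\end{equation}

Strong solutions of \eqref{bspde} were constructed by Bayraktar and Qiu \cite{BQ} on an interval and by Elliott, Qiu and Wei \cite{EQW} on a half-line, in both cases in $L^2$. The latter paper is our starting point. It solves \eqref{cost} for $n=1$, points out that no $L^p$-theory is available for $p\ne2$, and uses a pointwise bound on $Du$ to compose $u$ with $y$. For the $L^p$-theory in the whole space see \cite{DQT}, and for the Dirichlet problem in $C^2$ domains see \cite{DT}. Stochastic Isaacs equations with Neumann conditions are studied in \cite{BLL}, and forward SPDEs with Neumann conditions in a half-space in \cite{KR}. For the deterministic Neumann Laplacian, $W^{2,p}$-estimates hold on all bounded convex domains exactly when $1<p\le2$; see Adolfsson and Jerison \cite{AJ}.

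The proofs in \cite{BQ,EQW} use that $Du$ solves a Dirichlet problem. A multidimensional extension is anticipated in \cite[Section 3]{BQ}, but for $n\ge2$ the tangential derivatives do not vanish on the boundary. To see the effect, take the \emph{model coefficients}
\begin{equation}\label{model}
d=n,\qquad \alpha=\tfrac12,\qquad \sigma=\sqrt\rho\,I,\qquad 0<\rho<1 .
\end{equation}
It\^o's formula for $\int|Du|^2$ produces the integrand $|D\psi|^2+|\Delta u|^2+2\sqrt\rho\,\Delta u\,\operatorname{div}\psi$. As a form in $(\Delta u,D\psi)$ this is positive definite only if $\rho<1/n$. There is a real singularity behind this loss. The common noise pushes the conditional law of $y_t$ against the boundary, and its density blows up there at exceptional times even for $n=1$; see \cite{BN,HMS}. Corners add further concentration.

We show that the common noise changes the deterministic range $1<p\le2$ into
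\[
1+\sqrt\rho\le p\le2,\qquad\text{where }\ \sigma\sigma^*\le2\rho\alpha I .
\]
These are exactly the exponents for which \eqref{bspde} is well posed in $W^{2,p}$ on all bounded convex domains of all dimensions. In particular, the $L^2$-theory holds for every $\rho<1$. As applications we obtain a link between forward-backward SDEs (FBSDEs) and BSPDEs for all strong solutions, and we solve \eqref{cost} without any continuity of the cost coefficients. Both applications are for a uniformly distributed initial factor.

The proof has two parts. First we bound the moments of the conditional density of reflected Brownian motion. Borell's theorem \cite{Bor} controls the concentration near the set of vertices of a cone. We pass from cones to general convex sets by the cone-splitting and scale-counting argument of Cheeger and Naber \cite{CN}. Secondly, we turn this kernel bound into maximal regularity for the dual forward equation. Its stochastic convolution is anticipating, and we avoid it by estimating the Hessian of a Lyapunov functional of the kind used in stability theory \cite{Kha}. The return to the BSPDE is by duality, as in \cite{DQT}.

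The number $1+\sqrt\rho$ is implicit in the half-space Dirichlet theory of Krylov and Lototsky \cite{KL}. Their sufficient condition on the weight, recalled in \cite[(2.8)]{KR}, admits the unweighted $L^r$-space when $2\le r<1+\rho^{-1/2}$, and on a half-line their equation is dual to the differentiated Neumann problem. See also \cite{Led} for the sharp second-moment exponent on a half-line. These results do not cover corners, the endpoint or the optimality of $1+\sqrt\rho$.

Section 2 states the assumptions and the main results. Section 3 contains the kernel estimate, and Section 4 the solvability of \eqref{bspde}. Section 5 treats the link with FBSDEs and the liquidation problem. Section 6 gives the counterexamples. The appendix states the quoted results on the Neumann Laplacian and on noise stability.

\section{Preliminaries and main result}

We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\cD)$ and $\langle\cdot,\cdot\rangle$ for duality pairings. The space $W^{2,p}_\nu$ consists of the $u\in W^{2,p}(\cD)$ with $\partial_\nu u=0$ in the sense of traces. For a Banach space $V$, let $\sL^p(V)$ be the space of $\sP$-measurable elements of $L^p(\Omega\times[0,T];V)$. The norm of $\sL^p(L^p)$ is $\nn{\cdot}_p$. Positive constants $c,C$ may change from line to line. We set
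\[
p_0=1+\sqrt\rho,\qquad r_0=1+\rho^{-1/2},\qquad\text{so that}\quad \frac1{p_0}+\frac1{r_0}=1,\quad 1-\rho+\rho r_0=p_0 .
\]

\begin{defn}
The space $\cH_p$ consists of the pairs $(u,\psi)\in\sL^p(W^{2,p}_\nu)\times\sL^p(W^{1,p})^d$ with the following property. There are $H\in\sL^p(L^p)$, called the drift, and $u_T\in L^p(\Omega,\sF_T;L^p)$ such that for each $\phi\in L^{p/(p-1)}$ the process $\int_0^\cdot\langle\psi,\phi\rangle\,dW$ is an $L^p$-martingale and
\[
\langle u_t,\phi\rangle=\langle u_T,\phi\rangle+\int_t^T\langle H_s,\phi\rangle\,ds-\int_t^T\langle\psi_s,\phi\rangle\,dW_s,\qquad t\in[0,T].
\]
Its norm is the sum of the norms of $u,\psi,H,u_T$ in these spaces. Such a pair is a \emph{strong solution} of \eqref{bspde} if $u_T=G$ and $H$ is the bracket in \eqref{bspde}.
\end{defn}

Note that $u_t=E[u_T+\int_t^TH_s\,ds\,|\,\sF_t]$. By the Burkholder--Davis--Gundy (BDG) inequality, $\cH_p$ is complete. Its closed subspace $\{u_T=0\}$ is denoted by $\cH_p^0$.

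\begin{ass}\label{A}
There are constants $\kappa,\Lambda>0$ and $\rho\in(0,1)$ such that:
\begin{enumerate}[(1)]
\item $\alpha$ and $\sigma$ are $\sP\otimes\mathscr B(\cD)$-measurable, with values in $\bR$ and $\bR^{n\times d}$, and have a modulus of continuity in $y$ that does not depend on $(\omega,t)$;
\item (Superparabolicity) $\kappa\le2\alpha\le\Lambda$ and $\sigma\sigma^*\le2\rho\alpha I$.
\end{enumerate}
\end{ass}

\begin{thm}\label{main}
\begin{enumerate}[(i)]
\item (Existence and uniqueness). Let Assumption \ref{A} hold. There is $p_1=p_1(\cD,\rho)\in(1,1+\sqrt\rho)$ such that the following holds for all $p\in(p_1,2]$, and in particular for $1+\sqrt\rho\le p\le2$. Let $F$ be jointly measurable, predictable and uniformly Lipschitz in $(u,Du,\psi)$, with $F^0:=F(\cdot,0,0,0)\in\sL^p(L^p)$. Let $G\in L^p(\Omega,\sF_T;W^{1,p})$. Then \eqref{bspde} has a unique strong solution in $\cH_p$, and
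\[
\|(u,\psi)\|_{\cH_p}\le C\big(\nn{F^0}_p+\|G\|_{L^p(\Omega;W^{1,p})}\big),
\]
with $C$ independent of $F^0$ and $G$.
\item (Sharpness). Let $\rho\in(0,1)$ and $p\in(1,\infty)\setminus[1+\sqrt\rho,2]$. There are $n$, a simplex $\cD\subset\bR^n$ and $f\in\sL^p(L^p)$ such that \eqref{bspde}, with the coefficients \eqref{model}, $F=f$ and $G=0$, is not uniquely solvable in $\cH_p$. If $p<1+\sqrt\rho$, then even the estimate $\|u_0\|_1\le C\nn f_p$ fails for the $\cH_2$-solutions on this simplex.
\end{enumerate}
\end{thm}

For the applications we need the factor process.

\begin{ass}\label{B}
The coefficients $\beta,\sigma,\bar\sigma$ are $\sP\otimes\mathscr B(\cD)$-measurable, bounded and uniformly Lipschitz in $y$. They satisfy \eqref{scalar} and Assumption \ref{A}.
\end{ass}

Equation \eqref{rsde} then has a unique strong solution, by the Picard iteration of \cite{Tan}.

\begin{thm}\label{liq}
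Let Assumption \ref{B} hold. Let $\eta,\lambda,\gamma$ be jointly measurable and predictable, with $\kappa\le\eta\le\Lambda$, $0\le\lambda\le\Lambda$ and $0\le\gamma\le\infty$.
\begin{enumerate}[(i)]
\item (Existence and uniqueness). There is exactly one pair $(u,\psi)$ that solves the first two lines of \eqref{bspde}, with $F=\beta\cdot Du+\bF$, in $\cH_2$ on every $[0,\tau]$, $\tau<T$, and satisfies, for some $c,C>0$,
\begin{equation}\label{blow}
c(T-t)^{1-q}\le u_t(y)\le C(T-t)^{1-q}\qquad\text{a.e.}
\end{equation}
\item (Verification theorem). Let $t_0\in[0,T)$ and $y_{t_0}=\Upsilon$. The essential infimum of \eqref{cost} is $u_{t_0}(\Upsilon)|x|^q$. With $Y$ the continuous version of $u_t(y_t)$, it is attained by
\begin{equation}\label{feedback}
\xi_t=\Big(\frac{Y_t}{\eta_t(y_t)}\Big)^{q^*-1}x_t,\qquad
\zeta_t(z)=\frac{Y_t^{q^*-1}\,x_{t-}}{\gamma_t(y_t,z)^{q^*-1}+Y_t^{q^*-1}} .
\end{equation}
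\end{enumerate}
\end{thm}

\begin{rmk}
No condition is imposed on $\sigma$ at $\partial\cD$. The range in Theorem \ref{main} is optimal for the class of all convex bodies; we do not determine the optimal $p_1$ of an individual one. Unbounded domains, such as the half-line of \cite{EQW}, and oblique reflection are not treated here.
\end{rmk}

\section{The conditional heat kernel of a convex set}

For $v>0$, let $\cK_v$ be the class of closed convex sets $K\subset\bR^n$ with $|K\cap B(y,1)|\ge v$ for all $y\in K$. It contains $\cD$ for small $v$. For $y\in K$ put
\[
\sfd_K(y)=\dist(y,\bR^n\setminus K),\qquad \sfv_K(y,s)=s^{-n}|K\cap B(y,s)| .
\]
By convexity $\sfv_K(y,\cdot)$ is nonincreasing. Hence $K/s\in\cK_v$ for $s\le1$.

Let $\hat W,\hat B$ be independent $n$-dimensional Wiener processes on an auxiliary space $(\hat\Omega,\hat\bP)$, and let $w=\sqrt\rho\,\hat W+\sqrt{1-\rho}\,\hat B$. Let $X^x=x+w+\int\nu\,dL$ be the reflected Brownian motion in $K$, which is defined path by path \cite{Tan}. Denote by $\Pi^x_t$ the law of $X_t^x$ when the path $\hat W$ is frozen. In this section, constants depend only on $n,v,\rho$.

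\begin{thm}\label{kernel}
There are $r_1>r_0$ and $C$ with the following property. For $K\in\cK_v$ and $t\in(0,1]$, the measures $\Pi_t^x$ a.s.\ have densities $\sfp_t(x,\cdot)$, and there is a deterministic function $\Theta_t$ on $K$ such that
\[
\mo{\sfp_t(x,y)}{r_1}\le t^{-n/2}\,\Theta_t(y)\,e^{-|x-y|/\sqrt t},\qquad
\sup_{z\in\bR^n}\ t^{-n/2}\int_{K\cap B(z,\sqrt t)}\Theta_t^{r_1}\,dy\le C .
\]
\end{thm}

We start with standard consequences of convexity. The coupling in the proof is that of \cite{ATW}.

\begin{lem}\label{basic}
Let $K\in\cK_v$ and $x,x'\in K$.
\begin{enumerate}[(a)]
\item $\hat\bP(\sup_{s\le t}|X^x_s-x|\ge R\sqrt t)\le Ce^{-cR^2}$.
\item $\|\Pi_t^x-\Pi_t^{x'}\|_{TV}\le C|x-x'|/\sqrt t$ for every path $\hat W$.
\item For $t\le1$, the density of $X^x_t$ is at most $Ct^{-n/2}e^{-c|x-y|^2/t}$.
\item Suppose $K_l\in\cK_v$, $\dist(\cdot,K_l)\to\dist(\cdot,K)$ locally uniformly and $K_l\ni x_l\to x$. Then the processes $X^l$ in $K_l$ started from $x_l$ satisfy $X^l_t\to X^x_t$ in probability.
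\end{enumerate}
\end{lem}

\begin{proof}
(a) In It\^o's formula for $(t+|X^x_s-x|^2)^{1/2}$ the reflection term is nonpositive, the drift is at most $n/\sqrt t$, and the stochastic integrand is bounded by $1$.

(b) Start a reflected process $X'$ from $x'$ with the additional drift $(X^x_s-X'_s)/(t-s)$. Convexity gives $|X'_s-X^x_s|\le|x-x'|(t-s)/t$. Thus $X'_t=X^x_t$, and the drift is bounded by $|x-x'|/t$. Remove it by Girsanov's theorem for $\hat B$ and apply Pinsker's inequality.

(c) Let $P_t$ be the transition semigroup, which is symmetric. Removing the same drift from $w$ and using the Cauchy--Schwarz inequality gives $(P_tf(x))^2\le e^{|x-x'|^2/t}P_tf^2(x')$. Integration over $x'\in K\cap B(x,\sqrt t)$ bounds $\|P_t\|_{2\to\infty}$, so the density is at most $Ct^{-n/2}$. In the Chapman--Kolmogorov integral at time $t/2$, the intermediate point is at distance at least $|x-y|/2$ from $x$ or from $y$. Symmetry and (a) give the Gaussian factor.

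(d) For large $l$, the sets $K_l$ and $K$ contain a fixed ball with centre $o$. It\^o's formula for $|X^l-o|^2$ shows that $\hat EL^l_t$ is bounded, and likewise $\hat EL_t<\infty$. Now use (a) and
\[
d|X^l-X^x|^2\le2\dist(X^x,K_l)\,dL^l+2\dist(X^l,K)\,dL .\qedhere
\]
\end{proof}

The next lemma improves Gaussian hypercontractivity for rare events by a factor that tends to zero. This factor is what gives the endpoint $p=p_0$.

\begin{lem}\label{borell}
There is a bounded nondecreasing function $\ell_0$ on $[0,\infty)$ with $\ell_0(0+)=0$ such that
\[
\mo{\hat\bP(\sfA\,|\,\hat W)}{r_0}\le\hat\bP(\sfA)^{1/p_0}\,\ell_0\big(\hat\bP(\sfA)\big)\qquad\text{for all }\sfA\in\sigma(w).
\]
\end{lem}

\begin{proof}
By Theorem \ref{app-borell} we may take $\sfA=\{w^1_1>a\}$, and only $a\ge1$ matters. For $Z\sim N(0,1-\rho)$ and $b>0$, exponential tilting gives $\hat\bP(Z>z)\le Cb^{-1}e^{-bz+(1-\rho)b^2/2}$ for all real $z$. Take $z=a-\sqrt\rho\,\hat W_1^1$ and $b=a/p_0$. Then
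\[
\mo{\hat\bP(\sfA\,|\,\hat W)}{r_0}\le Cb^{-1}e^{-ab+(1-\rho+\rho r_0)b^2/2}\le Ca^{-1}e^{-a^2/(2p_0)} .
\]
Since $\hat\bP(\sfA)\ge ca^{-1}e^{-a^2/2}$, this is at most $Ca^{-1/r_0}\hat\bP(\sfA)^{1/p_0}$.
\end{proof}

For $\theta\in(0,1/8]$, the passage from scale $1$ to scale $\theta$ is measured by
\[
\Xi_K(y,z)=\hat E\big[\exp(-|X^z_{1-\theta^2}-y|/\theta)\,\big|\,\hat W\big]\in[0,1].
\]
Since $1/\theta\ge3$, Lemma \ref{basic}(a) gives the crude bound
\begin{equation}\label{crude}
\mo{\Xi_K(y,z)}{r_0+1}\le C_1e^{-3|z-y|},\qquad C_1\ge1 .
\end{equation}

\begin{lem}\label{split}
There is a function $\ell(\theta)>0$ with $\ell(0+)=0$ such that, if $K\in\cK_v$ is invariant under translations along a subspace of codimension $j\in\{1,\dots,n\}$, then
\[
\mo{\Xi_K(y,z)}{r_0}\le\ell(\theta)\,\theta^{\,n-j/r_0}e^{-2|z-y|}.
\]
\end{lem}

\begin{proof}
Write $K=K'\times\bR^{n-j}$ and $X^z_{1-\theta^2}=(X',X'')$. The two components are driven by independent noises, and $2|X-y|\ge|X'-y'|+|X''-y''|$. Hence $\Xi_K\le\Xi'\,\Xi''$ with the independent factors
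\[
\Xi'=\hat E\big[e^{-|X'-y'|/2\theta}\,\big|\,\hat W\big],\qquad \Xi''=\hat E\big[e^{-|X''-y''|/2\theta}\,\big|\,\hat W\big].
\]
The component $X''$ is not reflected. Its conditional density at $x''$ is Gaussian and at most $C\exp(-2|x''-z''|+2|\hat W''_{1-\theta^2}|)$. Therefore $\mo{\Xi''}{r_0}\le C\theta^{n-j}e^{-2|z''-y''|}$.

Next, $\Xi'=\int_0^\infty e^{-s}\,\hat\bP(\sfA_s|\hat W)\,ds$ with $\sfA_s=\{|X'-y'|\le2\theta s\}$. Lemma \ref{basic}(c) in $K'$ gives
\[
\hat\bP(\sfA_s)\le C(\theta s)^j\exp\big(-2p_0(|z'-y'|-2\theta s)^+\big).
\]
By Lemma \ref{borell} and $4\theta\le1/2$,
\[
\mo{\Xi'}{r_0}\le C\theta^{j/p_0}e^{-2|z'-y'|}\int_0^\infty e^{-s/2}s^{j/p_0}\,\ell_0\big(C(\theta s)^j\big)\,ds .
\]
The integral tends to $0$ with $\theta$, and $n-j+j/p_0=n-j/r_0$.
\end{proof}

Call $y\in K$ \emph{$\eps$-conical} if $\sfd_K(y)\le1$ and $\sfv_K(y,\eps)-\sfv_K(y,1/\eps)\le\eps$.

\begin{lem}\label{cone}
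For each $\theta$ there is $\eps\in(0,1)$ with the following property. For every $K\in\cK_v$ and every unit cube $Q$, there is an affine subspace $V$ of codimension $j\in\{1,\dots,n\}$ such that all $\eps$-conical points $y\in Q$ satisfy
\[
\dist(y,V)\le\theta,\qquad \mo{\Xi_K(y,z)}{r_0}\le2\ell(\theta)\,\theta^{\,n-j/r_0}e^{-2|z-y|}\quad\text{for all }z\in K .
\]
\end{lem}

\begin{proof}
Suppose this fails for $\eps_l\to0$ and sets $K_l$. We may take $Q$ fixed. The set $\mathcal Y_l$ of $\eps_l$-conical points of $K_l$ in $Q$ is nonempty. Along a subsequence, $K_l$ converges to a closed convex set $K$ as in Lemma \ref{basic}(d), and $\overline{\mathcal Y}_l$ converges to a compact set $\mathcal Y\subset K$ in the Hausdorff distance. By convexity $1_{K_l}\to1_K$ a.e. Hence $K\in\cK_v$, and $\sfv_K(y,\cdot)$ is constant for each $y\in\mathcal Y$.

The convex bodies $s^{-1}(K-y)\cap\overline B(0,1)$ decrease in $s$ and have constant volume, so they coincide. Thus $K-y$ is a cone, namely the recession cone of $K$, for every $y\in\mathcal Y$. This cone contains $\pm(y-y')$ for all $y,y'\in\mathcal Y$. Therefore $K$ is invariant under translations parallel to the affine hull $V$ of $\mathcal Y$. Each $K_l$ has a supporting hyperplane within distance $1$ of $Q$, so $K\ne\bR^n$, and $V$ has codimension $j\ge1$.

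For large $l$, all of $\mathcal Y_l$ is within $\theta$ of $V$. So the second inequality must fail at some $y_l\in\mathcal Y_l$ and $z_l\in K_l$. By \eqref{crude} the $z_l$ are bounded. Pass to a limit $(y,z)$ and apply Lemma \ref{basic}(d). The result contradicts Lemma \ref{split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
By scaling we may take $t=1$.

\textbf{Step 1: choice of parameters.} Let $1/\theta$ be an integer and divide a unit cube into subcubes of side $\theta$. Those within distance $\theta$ of an affine subspace of codimension $j$ have total volume at most $C_n\theta^j$. Fix $\theta$ so small that $\ell=\ell(\theta)$ satisfies $C_n(3\ell)^{r_0}\le1/8$, and take $\eps$ from Lemma \ref{cone}. Then fix $r=r_1\in(r_0,r_0+1)$ so close to $r_0$ that, for $1\le j\le n$,
\begin{equation}\label{choice}
\big(2\ell\theta^{\,n-j/r_0}\big)^{r_0/r}\le3\ell\theta^{\,n-j/r_0},\qquad C_n\theta^j\big(3\ell\theta^{-j/r_0}\big)^r\le\tfrac14 .
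\end{equation}
Since $\Xi_K^r\le\Xi_K^{r_0}$, the $\eps$-conical points in Lemma \ref{cone} satisfy
\begin{equation}\label{fine}
\mo{\Xi_K(y,z)}{r}\le3\ell\theta^{\,n-j/r_0}e^{-|z-y|}.
\end{equation}

\textbf{Step 2: interior points.} We show that $\Pi_1^z$ has a density and that
\begin{equation}\label{interior}
\mo{\sfp_1(z,y)}{r}\le Ce^{-|z-y|}\qquad\text{if }\sfd_K(y)>1 .
\end{equation}
Put $\tau_l=2^{-l-1}$ and $\sfA_0=\hat\Omega$. For $l\ge1$ let $\sfA_l$ be the event that $X=X^z$ visits $\partial K$ during $[1-2\tau_l,1-\tau_l]$. Almost surely $X_1\notin\partial K$. Hence, for some $l$, the event $\sfA_l$ occurs and there is no reflection during $(1-\tau_l,1]$. With $\varphi_s$ the centred Gaussian density of covariance $sI$, it follows that $\Pi_1^z$ has a density and
\[
\sfp_1(z,y)\le\sum_{l\ge0}\hat E\Big[1_{\sfA_l}\,\varphi_{(1-\rho)\tau_l}\big(y-X_{1-\tau_l}-\sqrt\rho\,(\hat W_1-\hat W_{1-\tau_l})\big)\,\Big|\,\hat W\Big].
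\]
Use Jensen's inequality and integrate out the last increment of $\hat W$. The $r$th moment of the $l$th term is then at most
\[
C\tau_l^{-nr/2}\,\hat E\big[1_{\sfA_l}\exp(-c|y-X_{1-\tau_l}|^2/\tau_l)\big].
\]
By Lemma \ref{basic}(a), this expectation is at most $Ce^{-c|y-z|^2}$. If $\sfd_K(y)>1$, it is also at most $Ce^{-c/\tau_l}$, by the same lemma applied after the visit to $\partial K$. Take the geometric mean of the two bounds and sum over $l$.

\textbf{Step 3: iteration over scales.} Let $s_i=\theta^i$ and $t_i=1-s_i^2$. Fix $k\ge1$ and a point $y$ in the layer $K^{(k)}=\{s_k<\sfd_K\le s_{k-1}\}$. Call $i\in\{0,\dots,k-1\}$ \emph{good} for $y$ if $y/s_i$ is $\eps$-conical in $K/s_i$, and \emph{bad} otherwise. If $i$ is bad, then $\sfv_K(y,\cdot)$ drops by more than $\eps$ on $[\eps s_i,s_i/\eps]$. These intervals have bounded overlap, and $\sfv_K(y,\cdot)$ is monotone and bounded. So there are at most $N_0$ bad indices, with $N_0$ independent of $K,k,y$.

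To each cube $Q$ of the grid $s_i\mathbb Z^n$, Lemma \ref{cone} applied in $K/s_i$ attaches, after scaling back, a subspace $V(Q)$ of codimension $j(Q)$. Let $Q_i(y)$ be the cube of this grid containing $y$, and set
\[
b_i(y)=3\ell\theta^{-j(Q_i(y))/r_0}\ \text{ if $i$ is good},\qquad b_i(y)=C_1\theta^{-n}\ \text{ if $i$ is bad}.
\]
Consider
\[
a_i=s_i^{-n}\,\Big\|\int e^{-|z-y|/s_i}\,\Pi^x_{t_i}(dz)\Big\|_{L^r(\hat\Omega)},\qquad a_0=e^{-|x-y|}.
\]
By the flow property, $\int e^{-|z-y|/s_{i+1}}\Pi^x_{t_{i+1}}(dz)=\int\tilde\Xi(z)\,\Pi^x_{t_i}(dz)$. Here $\tilde\Xi(z)$ has the law of $\Xi_{K/s_i}(y/s_i,z/s_i)$ and depends only on the increments of $\hat W$ after $t_i$. Minkowski's inequality conditionally on $\Pi^x_{t_i}$, together with \eqref{crude} and \eqref{fine}, gives $a_{i+1}\le b_i(y)a_i$. On the last interval $[t_k,1]$ we argue in the same way with \eqref{interior} in $K/s_k$. This yields
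\[
\mo{\sfp_1(x,y)}{r}\le Ca_k\le\Theta_1(y)e^{-|x-y|},\qquad \Theta_1(y):=C\prod_{i<k}b_i(y).
\]
On $\{\sfd_K>1\}$ we take $\Theta_1=C$.

\textbf{Step 4: integration.} Fix a unit cube $Q_0$ of the grid and $I\subset\{0,\dots,k-1\}$ with $|I|\le N_0$. For $i\in I$ put $\tilde b_i=C_1\theta^{-n}$. For $i\notin I$ put
\[
\tilde b_i(y)=3\ell\theta^{-j(Q_i(y))/r_0}\,1\big\{\dist\big(Q_{i+1}(y),V(Q_i(y))\big)\le s_{i+1}\big\}.
\]
If $I$ is the set of bad indices of $y\in K^{(k)}$, then $b_i(y)=\tilde b_i(y)$ for all $i<k$. Each $\tilde b_i$ is constant on the cubes of side $s_{i+1}$. For $i\notin I$, the mean of $\tilde b_i^{\,r}$ over a cube of side $s_i$ is at most $1/4$ by \eqref{choice}. Integrating from the finest scale to the coarsest, we get
\[
\int_{Q_0}\prod_{i<k}\tilde b_i^{\,r}\,dy\le(C_1\theta^{-n})^{rN_0}\,4^{N_0-k}.
\]
There are at most $2^k$ sets $I$, so $\int_{Q_0\cap K^{(k)}}\Theta_1^r\le C2^{-k}$. Summation over $k$ finishes the proof.
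\end{proof}

\section{Neumann problem of semilinear BSPDEs}

From now on $K=\cD$, and $p_1$ is the conjugate exponent of $r_1$. In this section we fix $p\in(p_1,2]$ and its conjugate $r\in[2,r_1)$.

Let $A=-\frac12\Delta$ with Neumann conditions and $P_t=e^{-tA}$. Let $\bH^{-1}$ and $\bH^{-2}$ be the duals of $W^{1,p}$ and $W^{2,p}_\nu$. By Theorem \ref{app-laplace}, $(1+A)^{-k/2}$ is an isomorphism from $\bH^{-k}$ onto $L^r$, and $P_t$ is strongly continuous on all these spaces. Define the bounded operators $\partial_i^*:L^r\to\bH^{-1}$ by $\langle\partial_i^*m,\phi\rangle=\int_\cD mD_i\phi$.

Let $(\phi_l)$ be an orthonormal basis of eigenfunctions of $A$, with eigenvalues $\varkappa_l$. By Lemma \ref{basic}(b) and (c), for every $\delta>0$ we have $\|\phi_l\|_{W^{1,\infty}}\le C_\delta e^{\delta\varkappa_l}$ and $\sum_le^{-\delta\varkappa_l}<\infty$. Hence the eigenfunction expansion of $P_\eps$ converges absolutely in all the norms used below. Moreover,
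\begin{equation}\label{ito-eig}
d\phi_l(X_t)=\tfrac12\Delta\phi_l(X_t)\,dt+D\phi_l(X_t)\cdot dw_t .
\end{equation}
Indeed, $e^{\varkappa_lt}\phi_l(X_t)$ is a martingale in the filtration of $w$. It\^o's formula identifies its integrand while $X$ is in the interior, and $X$ spends no time on $\partial\cD$.

\subsection{A Lyapunov functional}

For a function or finite signed measure $m$, let $S_tm=\int\Pi_t^x\,m(dx)$, identified with its density. For $t\le1$ and $z\in\bR^n$ put
\[
N_tm(z)=\Big(t^{-n/2}\,\hat E\int_{\cD\cap B(z,\sqrt t)}|S_tm|^r\,dy\Big)^{1/r}.
\]
Functions on $\cD$ are extended by zero, and $M$ denotes the Hardy--Littlewood maximal operator. Theorem \ref{kernel} and Minkowski's inequality give
\begin{equation}\label{N}
N_tm(z)\le Ct^{-n/2}\int e^{-|x-z|/\sqrt t}\,|m|(dx).
\end{equation}
For $m\in L^r$ it follows that
\begin{equation}\label{Sbdd}
N_tm\le CMm,\qquad \hat E\|S_tm\|_r^r\le C\|m\|_r^r .
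\end{equation}
The same holds with $r_1$ in place of $r$. Define
\[
\Phi(m)=\int_0^1\hat E\|S_tm\|_r^r\,dt,\qquad
\cB(m;h)=r(r-1)\int_0^1\hat E\int_\cD|S_tm|^{r-2}|S_th|^2\,dy\,dt .
\]
The functional $\Phi$ is the $r$th power of an $L^r$-norm composed with a bounded linear map. It is therefore $C^2$ on $L^r$, with $\Phi''(m)[h,h]=\cB(m;h)$. The key point is that this Hessian gains one derivative.

\begin{prop}\label{hess}
For $m,h\in L^r$ we have $\cB(m;h)\le C\|m\|_r^{r-2}\|h\|_{\bH^{-1}}^2$.
\end{prop}

\begin{proof}
\textbf{Step 1.} Let $\tilde Mg=(M|g|^{3/2})^{2/3}$. We claim that
\begin{equation}\label{gain}
N_t\big((I-P_{\delta t})g\big)\le C\delta^{49/96}\,\tilde Mg,\qquad 0<\delta\le\tfrac12 .
\end{equation}
Only the fact that $49/96>1/2$ will be used. Let $e_x$ be the unit mass at $x$ minus $P_{\delta t}(x,\cdot)$. By symmetry, $(I-P_{\delta t})g=\int g(x)e_x\,dx$. From \eqref{N} and Lemma \ref{basic}(a),
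\begin{equation}\label{e1}
N_te_x(z)\le Ct^{-n/2}e^{-|x-z|/\sqrt t}.
\end{equation}
For $\tau\le t/2$, condition on $\hat W$ up to time $\tau$ and apply Theorem \ref{kernel} on $[\tau,t]$. This gives
\begin{equation}\label{e2}
N_te_x(z)\le Ct^{-n/2}\,\mo{\,\|S_\tau e_x\|_{TV}}{r}.
\end{equation}
For $\tau=t/2$ the last norm is at most $C\delta^{1/2}$, by Lemma \ref{basic}(a) and (b).

Suppose now that $x$ lies outside the strip $\Sigma=\{\sfd_\cD<\delta^{1/16}\sqrt t\}\subset\cD$, and take $\tau=\delta^{1/4}t/2$. Without reflection, $S_\tau e_x$ would be the difference of two Gaussian laws with the same mean and with variances $(1-\rho)\tau$ and $(1-\rho)\tau+\delta t$. Their total variation distance is at most $C\delta^{3/4}$. The probability that one of the two underlying paths reaches $\partial\cD$ is at most $C\exp(-c\delta^{-1/8})$. So for such $x$ the norm in \eqref{e2} is at most $C\delta^{3/4}$.

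The geometric mean of \eqref{e1} and \eqref{e2}, with weights $1/48$ and $47/48$, gives
\[
N_te_x(z)\le Ct^{-n/2}e^{-|x-z|/(48\sqrt t)}\big(\delta^{47/64}+\delta^{47/96}1_\Sigma(x)\big).
\]
By convexity, $\Sigma$ fills at most a fraction $C\delta^{1/16}$ of any ball of radius $\sqrt t$. Integrate against $|g(x)|\,dx$. H\"older's inequality with exponents $3$ and $3/2$ gives the second term an extra factor $\delta^{1/48}$, and \eqref{gain} follows.

\textbf{Step 2.} Write $h=P_th+\sum_{k\ge1}(I-P_{2^{-k}t})P_{2^{-k}t}h$. By \eqref{Sbdd} and \eqref{gain},
\[
N_th\le C\sum_{k\ge0}2^{-49k/96}\,\tilde M(P_{2^{-k}t}h).
\]
The substitution $t\mapsto2^{-k}t$ costs a factor $2^{k/2}$ in $L^2(dt)$. Hence, pointwise on $\bR^n$,
\[
\int_0^1(N_th)^2\,dt\le C\int_0^1(\tilde MP_th)^2\,dt .
\]
We apply the vector-valued maximal inequality \cite{FS} in $L^{2r/3}(\bR^n;L^{4/3}(0,1))$ and then \eqref{square}:
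\[
\Big\|\Big(\int_0^1(N_th)^2dt\Big)^{1/2}\Big\|_{L^r(\bR^n)}\le C\Big\|\Big(\int_0^1|P_th|^2dt\Big)^{1/2}\Big\|_r\le C\|h\|_{\bH^{-1}} .
\]
Finally, average the definition of $\cB$ over the balls $B(z,\sqrt t)$ and use H\"older's inequality on $\hat\Omega\times B(z,\sqrt t)$:
\[
\cB(m;h)\le C\int_{\bR^n}\int_0^1(N_tm)^{r-2}(N_th)^2\,dt\,dz\le C\int_{\bR^n}(Mm)^{r-2}\int_0^1(N_th)^2\,dt\,dz .
\]
H\"older's inequality in $z$ and the maximal theorem complete the proof.
\end{proof}

Thus $\cB(m;\cdot)$ extends to a nonnegative quadratic form on $\bH^{-1}$. For $r=2$ it does not depend on $m$. For $r>2$, the inequality $\big||a|^{r-2}-|b|^{r-2}\big|\le\eps|a|^{r-2}+C_\eps|a-b|^{r-2}$ gives
\[
|\cB(m;h)-\cB(m';h)|\le\eps\,\cB(m;h)+C_\eps\,\cB(m-m';h).
\]
By H\"older's inequality, over any measure space $O$,
\begin{equation}\label{cont}
(m,h)\mapsto\int_O\cB(m;h)\ \text{ is uniformly continuous on bounded subsets of } L^r(O;L^r\times\bH^{-1}).
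\end{equation}

\begin{lem}\label{lyap}
If $m$ is in the domain of $A$ in $L^r$, then
\[
-\Phi'(m)Am+\frac\rho2\sum_i\cB(m;\partial_i^*m)\le C\Phi(m)-\|m\|_r^r .
\]
\end{lem}

\begin{proof}
First, $Z_\delta:=S_\delta m-m\to0$ in $L^r(\hat\Omega;L^r)$ as $\delta\to0$. By \eqref{Sbdd} it suffices to check this for continuous $m$ supported in the interior. For such $m$, comparison with the unreflected motion gives convergence in $L^1(\hat\Omega\times\cD)$, and $Z_\delta$ is bounded in $L^{r_1}(\hat\Omega\times\cD)$.

By the flow property, $\hat E\Phi(S_\delta m)=\int_\delta^{1+\delta}\hat E\|S_tm\|_r^r\,dt$. Also $\hat E\|S_tm\|_r^r\le C\hat E\|S_sm\|_r^r$ for $s\le1\le t\le2$, by \eqref{Sbdd}. Therefore
\begin{equation}\label{gen}
\limsup_{\delta\to0}\ \delta^{-1}\big(\hat E\Phi(S_\delta m)-\Phi(m)\big)\le C\Phi(m)-\|m\|_r^r .
\end{equation}

We now compute the left side. Condition \eqref{ito-eig} on $\hat W$ and integrate against $m(x)\,dx$. Since the eigenfunctions span a dense subspace of $W^{1,p}$, we obtain
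\[
S_\delta m=P_\delta m+\sqrt\rho\int_0^\delta P_{\delta-s}\,\partial_i^*S_sm\,d\hat W^i_s\qquad\text{in }\bH^{-1}.
\]
Hence $\hat EZ_\delta=P_\delta m-m$. The BDG inequality in $\bH^{-1}\simeq L^r$ gives
\[
\delta^{-1/2}\big(Z_\delta-\sqrt\rho\,\partial_i^*m\,\hat W^i_\delta\big)\to0\qquad\text{in }L^r(\hat\Omega;\bH^{-1}).
\]
By Taylor's formula, the quotient in \eqref{gen} equals
\[
\Phi'(m)\frac{P_\delta m-m}{\delta}+\int_0^1(1-s)\,\hat E\,\cB\big(m+sZ_\delta;\delta^{-1/2}Z_\delta\big)\,ds .
\]
By \eqref{cont}, this converges to $-\Phi'(m)Am+\frac\rho2\sum_i\cB(m;\partial_i^*m)$.
\end{proof}

\subsection{The dual forward equation}

Let $\mathcal X=\sL^r(\bH^{-2})\times\sL^r(\bH^{-1})^d$. Let $\cU$ be the Banach space of all $m\in\sL^r(L^r)$ of the form
\[
m_t=\int_0^ta_s\,ds+\int_0^tb^k_s\,dW^k_s\quad\text{in }\bH^{-2},\qquad(a,b)\in\mathcal X,
\]
with norm $\nn m_r+\|(a,b)\|_{\mathcal X}$. Every $m\in\cU$ satisfies
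\begin{equation}\label{trace}
E\|m_T\|^r_{\bH^{-1}}\le C\|m\|_\cU^r .
\end{equation}
To see this, write $m_T=\int_0^TP_{T-s}(a_s+Am_s)\,ds+\int_0^TP_{T-s}b_s\,dW_s$. The BDG inequality bounds the second integral. For the first, use $\|P_t\|_{\bH^{-2}\to\bH^{-1}}\le Ct^{-1/2}$ if $r>2$, and the spectral theorem if $r=2$.

\begin{prop}\label{forward}
Let Assumption \ref{A} hold with $\alpha$ and $\sigma$ independent of $y$. Then
\[
\cT m=\big(a+2\alpha Am,\ (b^k-\sigma^{ik}\partial_i^*m)_{k\le d}\big)
\]
is an isomorphism from $\cU$ onto $\mathcal X$. The norm of $\cT^{-1}$ is bounded in terms of $\cD,d,p,\rho,\kappa,\Lambda,T$.
\end{prop}

\begin{proof}
Let $\cT m=(g,h)$. We first prove $\nn m_r\le C\|(g,h)\|_{\mathcal X}$. For each $\omega$, solve $\dot z=-2\alpha Az+g$ with $z_0=0$. After a time change, Theorem \ref{app-laplace}(iii) gives $\nn z_r\le C\|g\|_{\sL^r(\bH^{-2})}$, and $z$ is adapted. Since $\cT(m-z)=(0,(h^k+\sigma^{ik}\partial_i^*z)_k)$, we may assume $g=0$.

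The process $m^\eps=P_\eps m$ is an It\^o process in $L^r$, with $dm^\eps=-2\alpha Am^\eps dt+P_\eps b^k\,dW^k$. Apply It\^o's formula to the nonnegative process $e^{-Rt}\Phi(m_t^\eps)$, which starts from $0$. Use Lemma \ref{lyap} multiplied by $2\alpha_t$, and take $R$ large enough to absorb the term $2\alpha C\Phi$. Then let $\eps\to0$, using \eqref{cont}. The result is
\[
E\int_0^Te^{-Rt}\,2\alpha\|m\|_r^r\,dt\le\frac12E\int_0^Te^{-Rt}\Big[\sum_k\cB(m;\sigma^{ik}\partial_i^*m+h^k)-2\rho\alpha\sum_i\cB(m;\partial_i^*m)\Big]dt .
\]
The form $\cB(m;\cdot)$ is nonnegative and $\sigma\sigma^*\le2\rho\alpha I$. Therefore
\[
\sum_k\cB(m;\sigma^{ik}\partial_i^*m)\le2\rho\alpha\sum_i\cB(m;\partial_i^*m).
\]
By Proposition \ref{hess}, the bracket is thus at most $C\|m\|_r^{r-1}\|h\|_{\bH^{-1}}+C\|m\|_r^{r-2}\|h\|_{\bH^{-1}}^2$. Young's inequality gives the bound on $\nn m_r$, and hence $\|m\|_\cU\le C\|\cT m\|_{\mathcal X}$.

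For $(\alpha,\sigma)=(\frac12,0)$, the range of $\cT$ is closed and contains all data with values in the span of finitely many eigenfunctions. So it equals $\mathcal X$. The coefficients
\begin{equation}\label{path}
\big(\tfrac{1-s}2+s\alpha,\ s\sigma\big),\qquad s\in[0,1],
\end{equation}
satisfy Assumption \ref{A} uniformly in $s$, with the same $\rho$. The method of continuity finishes the proof.
\end{proof}

\subsection{Existence and uniqueness of the strong solution}

\begin{proof}[Proof of Theorem \ref{main}(i)]
\textbf{Step 1: $\alpha,\sigma$ independent of $y$, and $F=f$.} By \eqref{trace}, the map $m\mapsto E\int_0^T\langle f,m\rangle dt+E\langle G,m_T\rangle$ is a bounded functional on $\cU$. By Proposition \ref{forward}, it equals $\cT^*(u,\psi)$ for a unique
\[
(u,\psi)\in\mathcal X^*=\sL^p(W_\nu^{2,p})\times\sL^p(W^{1,p})^d,
\]
and this pair obeys the asserted bound. With $H=\alpha\Delta u+\sigma^{ik}D_i\psi^k+f$, the defining relation reads
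\begin{equation}\label{dual}
E\int_0^T\big(\langle u,a\rangle+\langle\psi^k,b^k\rangle\big)dt=E\int_0^T\langle H,m\rangle\,dt+E\langle G,m_T\rangle,\qquad m\in\cU .
\end{equation}
By It\^o's product rule, \eqref{dual} holds for all $m$ with values in $\bR\phi_l$ if and only if $(\langle u,\phi_l\rangle,\langle\psi,\phi_l\rangle)$ is the $L^p$-solution of the scalar BSDE with drift $\langle H,\phi_l\rangle$ and terminal value $\langle G,\phi_l\rangle$. Such $m$ span a dense subspace of $\cU$, since $P_\eps m\to m$ in $\cU$. The $\phi_l$ also span a dense subspace of $L^r$. Hence \eqref{dual} holds exactly when $(u,\psi)$ is a strong solution. The same argument applies on every interval $[t,T]$, with the same constant.

By subtracting the solution for $(\alpha,\sigma,f)=(\frac12,0,0)$, we may assume $G=0$ from now on.

\textbf{Step 2: lower-order terms.} For $(u,\psi)\in\cH^0_p$, let $J(t)$ be the $p$th power of its norm on $[t,T]$, and put $R_0=|u|+|Du|+|\psi|$. In this step and the next, $\nn\cdot_p$ is taken over $[t,T]$. Since $p\le2$, the BSDE estimate \cite[Lemma 3.2]{DQT} gives $\nn\psi_p\le\eps\nn H_p+C_\eps\nn u_p$ for every $\eps>0$. We also have $\|Du\|_p\le\eps\|D^2u\|_p+C_\eps\|u\|_p$ and $E\|u_s\|_p^p\le CJ(s)$. Consequently
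\begin{equation}\label{lower}
\nn{R_0}_p^p\le\eps J(t)+C_\eps\int_t^TJ(s)\,ds .
\end{equation}

\textbf{Step 3: variable coefficients, $F=f$.} Let $(u,\psi)\in\cH_p^0$ be a solution and $R=|\Delta u|+|D\psi|$. Take a finite Lipschitz partition of unity $(\chi_j)$ on $\cD$ and points $y_j\in\operatorname{supp}\chi_j$. Multiplication by $\chi_j$ destroys the boundary condition, so we use $\tilde\chi_j=P_\tau\chi_j$ instead. This function is Lipschitz, lies in the domain of $A$ and has a bounded Laplacian. The product rule in the weak formulation shows that multiplication by $\tilde\chi_j$ preserves the domain of $A$ in $L^p$. Thus $\tilde\chi_j(u,\psi)\in\cH_p^0$.

This pair solves the equation with coefficients frozen at $y_j$. Its free term is
\[
\tilde\chi_j\big[f+(\alpha-\alpha(y_j))\Delta u+(\sigma^{ik}-\sigma^{ik}(y_j))D_i\psi^k\big]
\]
plus terms bounded by $C_\tau R_0$. Let $\eps_1$ be the largest oscillation of $(\alpha,\sigma)$ on the supports of the $\chi_j$, and let $\eps_2=\max_j\|\tilde\chi_j-\chi_j\|_\infty$. Step 1 gives
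\[
\nn{\chi_jR}_p\le C\eps_1\nn{\chi_jR}_p+C\eps_2\nn R_p+C\nn f_p+C_\tau\nn{R_0}_p,
\]
with $C$ independent of the partition and of $\tau$. Choose the partition so that $C\eps_1\le1/2$, and sum over $j$. Then choose $\tau$ so small that the terms with $\eps_2$ are absorbed. By Theorem \ref{app-laplace}(i) and the equation, $J(t)\le C\nn f_p^p+C\nn{R_0}_p^p$. Now \eqref{lower} and Gronwall's inequality give the a priori estimate. Existence follows by the method of continuity along \eqref{path}.

\textbf{Step 4: general $F$.} Map $(\tilde u,\tilde\psi)\in\cH_p^0$ to the solution with free term $F(\tilde u,D\tilde u,\tilde\psi)$. Let $\tilde J$ and $J$ refer to the difference of two inputs and of their images. Step 3 and \eqref{lower} give $J(t)\le\frac14\tilde J(t)+C\int_t^T\tilde J(s)\,ds$. The map is therefore a contraction for the equivalent norm $\sup_t(e^{4Ct}J(t))^{1/p}$. Its fixed point is the unique solution and satisfies the stated estimate.
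\end{proof}

\section{A link between FBSDEs and BSPDEs, and the verification theorem}

\begin{thm}\label{link}
Let Assumption \ref{B} hold and $p\in(p_1,2]$. Let $y$ solve \eqref{rsde} with $y_{t_0}=\Upsilon$, where $t_0\in[0,T)$.
\begin{enumerate}[(i)]
\item For every $\sP\otimes\mathscr B(\cD)$-measurable $f$, we have $E\int_{t_0}^T|f_t(y_t)|\,dt\le C\nn f_p$.
\item Let $(u,\psi)\in\cH_p$ have drift $H=\alpha\Delta u+\sigma^{ik}D_i\psi^k+\beta\cdot Du+g$. There is a continuous process $Y$ on $[t_0,T)$ such that $Y_{t_0}=u_{t_0}(\Upsilon)$, $Y_t=u_t(y_t)$ for $dt\otimes\bP$-a.e.\ $(t,\omega)$, and
\[
dY_t=-g_t(y_t)\,dt+(\psi+\sigma^*Du)_t(y_t)\cdot dW_t+(\bar\sigma^*Du)_t(y_t)\cdot dB_t .
\]
The stochastic integrals are martingales. If $u_T$ is a constant, all this holds on $[t_0,T]$ with $Y_T=u_T$.
\end{enumerate}
\end{thm}

\begin{proof}
To simplify notation let $t_0=0$. For (i) we adapt the perturbation argument of Stroock and Varadhan \cite[Chapter 7]{SV}.

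\textbf{Step 1: a regularized formula.} Let $X$ be a reflected process as in \eqref{rsde} whose coefficients $\beta',\sigma',\bar\sigma'$ are bounded predictable processes in the large filtration. Suppose they satisfy \eqref{scalar} and Assumption \ref{A}(2) with some $\alpha'$. After a Girsanov transformation and a time change, $X$ is a reflected Brownian motion. So \eqref{ito-eig} yields It\^o's formula for $\phi_l(X)$. Multiply by $e^{-\eps\varkappa_l}\langle u_t,\phi_l\rangle$ and sum over $l$. For $(u^\eps,\psi^\eps)=P_\eps(u,\psi)$ we obtain
\begin{equation}\label{reg}
\begin{aligned}
du^\eps_t(X_t)={}&\big[\alpha'\Delta u^\eps+\sigma'^{ik}D_i\psi^{\eps,k}+\beta'\cdot Du^\eps-P_\eps H\big](X_t)\,dt\\
&+(\psi^\eps+\sigma'^*Du^\eps)(X_t)\cdot dW_t+(\bar\sigma'^*Du^\eps)(X_t)\cdot dB_t .
\end{aligned}
\end{equation}

\textbf{Step 2: a delayed Euler scheme.} In (i) we may take $f\ge0$. We may also take $\beta=0$. Indeed, $\beta$ is removed by a bounded Girsanov shift of $B$, which leaves $W$ unchanged. H\"older's inequality then reduces the claim to the driftless estimate for $f^s$ with exponent $p/s$, where $1<s<p/p_1$.

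Let $\delta=T/N$ be small and $t_i=i\delta$. On $[-2\delta,0]$ let $X$ be a stationary reflected Brownian motion with $X_0=\Upsilon$, independent of $(W,B)$. On $[t_i,t_{i+1})$, $i\ge0$, let $X$ solve \eqref{rsde} with the coefficients evaluated at $\bar X_t:=X_{t_{i-1}}$. Let $(\sG_t)$ be the filtration of $(X,W,B)$, and let $\sF_t$ be trivial for $t<0$. We claim that, for a small $c>0$,
\begin{equation}\label{onestep}
E\Big[\int_{t_i}^{t_{i+1}}\Big(1+\frac{|X_t-\bar X_t|}{\sqrt\delta}\Big)f_t(X_t)\,dt\,\Big|\,\sG_{t_{i-1}}\Big]\le C\delta^{1/r}f^{(i)}(X_{t_{i-1}}),
\end{equation}
where $r$ is conjugate to $p$ and
\[
f^{(i)}(x)^p=\delta^{-n/2}E\Big[\int_{t_i}^{t_{i+1}}\!\!\int_\cD e^{-c|y-x|/\sqrt\delta}f_t(y)^p\,dy\,dt\,\Big|\,\sF_{t_{i-1}}\Big].
\]

Given $\sG_{t_{i-1}}$, the coefficients $\alpha',\sigma',\bar\sigma'$ of $X$ on $[t_{i-1},t_{i+1})$ are functionals of $W$ only. Put $\varsigma(t)=\int_{t_{i-1}}^t2\alpha'_s\,ds$. Without changing the joint law of $(W,X)$, we may replace $\int\bar\sigma'dB$ by
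\[
\int(2\rho\alpha'I-\sigma'\sigma'^*)^{1/2}\,dB'+\sqrt{1-\rho}\,\hat B_{\varsigma(t)},
\]
with new independent Wiener processes $B'$ and $\hat B$. The sum of the first term and $\int\sigma'dW$ has bracket $\rho\varsigma I$. It therefore equals $\sqrt\rho\,\hat W_{\varsigma(t)}$ for a Wiener process $\hat W$, and $(W,\hat W)$ is independent of $\hat B$. Given $(W,\hat W)$, the variable $X_t$ thus has density $\sfp_{\varsigma(t)}(X_{t_{i-1}},\cdot)$ for a.e.\ $t$. Apply H\"older's inequality in $(\omega,t,y)$. In the factor containing $\sfp$, change the variable from $t$ to $\varsigma$, which stays between two fixed positive multiples of $\delta$. By Theorem \ref{kernel} that factor is at most $C\delta^{1/r-n/(2p)}$. This proves \eqref{onestep}.

\textbf{Step 3: proof of (i).} Let $\Gamma$ be the best constant in $E\int_0^Tf_t(X_t)\,dt\le\Gamma\nn f_p$. Dropping the exponential in $f^{(i)}$ shows that $\Gamma<\infty$.

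We have $f^{(i)}(x')\le e^{c|x-x'|/\sqrt\delta}f^{(i)}(x)$. For $s\in[t_{i-2},t_{i-1})$, the Gaussian tails of $X_{t_{i-1}}-X_s$ and the conditional H\"older inequality therefore give
\[
Ef^{(i)}(X_{t_{i-1}})\le C\delta^{1/p}E\tilde f_s(X_s),\qquad \tilde f_s(x):=\big(\delta^{-1}E[f^{(i)}(x)^p\,|\,\sF_s]\big)^{1/p}.
\]
The norm of $\tilde f$ over $[-2\delta,T-2\delta]$ is at most $C\nn f_p$. Average over $s$ and sum \eqref{onestep} over $i$. Since $X_s$ is uniform for $s\le0$, we get
\begin{equation}\label{weighted}
E\int_0^T|X_t-\bar X_t|\,f_t(X_t)\,dt\le C\sqrt\delta\,(1+\Gamma)\nn f_p .
\end{equation}

Now let $(u,\psi)$ solve \eqref{bspde} with $F=f$ and $G=0$. Take expectations in \eqref{reg} and let $\eps\to0$, which is allowed because $\Gamma<\infty$. As the coefficients are Lipschitz,
\[
E\int_0^Tf_t(X_t)\,dt\le Eu_0(\Upsilon)+CE\int_0^T|X_t-\bar X_t|\,\big(|\Delta u|+|D\psi|\big)_t(X_t)\,dt .
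\]
Theorem \ref{main}(i) and \eqref{weighted} give $\Gamma\le C+C\sqrt\delta(1+\Gamma)$. So $\Gamma$ stays bounded as $\delta\to0$. By convexity and Gronwall's inequality, $E\sup_t|X_t-y_t|^2\to0$. This proves (i) for bounded $f$ that are continuous in $y$. The measure $f\mapsto E\int_0^Tf_t(y_t)\,dt$ is determined by such functions, so it has a density in $\sL^r(L^r)$, and (i) follows.

\textbf{Step 4: proof of (ii).} Apply \eqref{reg} with $X=y$. As $\eps\to0$, the fields $u^\eps$, $Du^\eps$, $\psi^\eps$ and the bracket in \eqref{reg} converge in $\sL^p(L^p)$, the last one to $-g$. Fix $s\in(1,p/p_1)$. By (i) with exponent $p/s$, their compositions with $y$ converge in $L^s(dt\otimes\bP)$. Along a subsequence, $u^\eps_\tau(y_\tau)$ then converges in $L^s(\Omega)$ for a.e.\ $\tau$. It also converges for $\tau=0$, and for $\tau=T$ if $u_T$ is constant. Hence the martingale parts converge in $L^s(\Omega)$ at these times. The Doob and BDG inequalities allow us to pass to the limit in \eqref{reg}, uniformly on $[0,\tau]$.
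\end{proof}

\begin{rmk}
In \cite[Theorem 3.1 and Remark 3.1]{EQW}, boundedness of $Du$ is used to pass to the limit in an integral against $dL$. No such integral occurs in \eqref{reg}, because $P_\eps$ preserves the Neumann condition.
\end{rmk}

With Theorems \ref{main} and \ref{link} at hand, the truncation and verification scheme of \cite{GHQ,EQW} applies.

\begin{proof}[Proof of Theorem \ref{liq}]
\textbf{Step 1: existence.} The minimum in \eqref{ham} lies in $[0,u]$ and is $1$-Lipschitz in $u\ge0$. Hence $\bF$ is locally Lipschitz in $u\ge0$, uniformly in the other variables, and
\[
-Cu^{q^*}-\mu(\cZ)u\le\bF\le\Lambda-cu^{q^*}.
\]
For $N\in\mathbb N$, let $(u^N,\psi^N)\in\cH_2$ be the solution with $G=N$ and with $\bF$ evaluated at $u^+\wedge(N+\Lambda T)$. For each $t_0$, Theorem \ref{link} shows that $u^N_{t_0}(\Upsilon)$ is the initial value of a BSDE with a bounded Lipschitz generator. By comparison for BSDEs, $0\le u^N\le N+\Lambda T$, so the truncation is inactive. Comparison also shows that $u^N$ increases with $N$ and that
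\[
c_0e^{-\mu(\cZ)(T-t)}(T-t+\delta_N)^{1-q}\le u^N_t\le C_0(T-t+\delta_N')^{1-q}+\Lambda(T-t).
\]
Here $c_0$ is small and $C_0$ is large, both independent of $N$, so that the two bounds are a subsolution and a supersolution. The numbers $\delta_N,\delta'_N\to0$ are chosen so that both bounds equal $N$ at $t=T$. The limit $u$ of $u^N$ satisfies \eqref{blow}.

For $\tau<T$, the pair $(\tau-t)(u^N-u^{N'},\psi^N-\psi^{N'})$ solves a linear problem on $[0,\tau]$ with zero terminal value. Its free term $u^N-u^{N'}+(\tau-t)(\bF(u^N)-\bF(u^{N'}))$ tends to $0$ in $\sL^2(L^2)$ by dominated convergence. By Theorem \ref{main}(i), $(u^N,\psi^N)$ converges in $\cH_2$ on every $[0,\tau']$ with $\tau'<\tau$, and the limit is a solution.

\textbf{Step 2: verification and uniqueness.} Let $(u,\psi)$ be any solution satisfying \eqref{blow}. Theorem \ref{link}, applied on the intervals $[0,\tau]$, gives a continuous process $Y$ on $[t_0,T)$ with drift $-\bF_t(y_t,Y_t)$. By part (i) of that theorem, $Y$ also satisfies \eqref{blow}.

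By \cite[Lemma 5.4]{EQW} (see also \cite[Lemma 3.4]{GHQ}), which does not involve the factor dynamics, it suffices to consider controls for which the position is monotone and
\[
E|x_\tau|^q\le C(T-\tau)^{q-1}E\int_\tau^T|\xi_t|^q\,dt .
\]
For these controls \eqref{blow} gives $E[Y_\tau|x_\tau|^q]\to0$ as $\tau\to T$. Apply It\^o's formula, using \eqref{ham} and
\[
\eta|\xi|^q-qY|x|^{q-1}|\xi|\ge-(q-1)\eta^{1-q^*}Y^{q^*}|x|^q .
\]
It shows that $Y_t|x_t|^q$ plus the accumulated cost is a submartingale on $[t_0,T)$, and a martingale under \eqref{feedback}. So every cost is at least $Y_{t_0}|x|^q$, and the cost of \eqref{feedback} is at most $Y_{t_0}|x|^q$. This also shows that the feedback rate $\xi$ is $q$-integrable. Under \eqref{feedback}, the lower bound in \eqref{blow} gives $|x_t|\le C(T-t)^c\to0$. Thus \eqref{feedback} is admissible and optimal. Since $t_0$ is arbitrary, the value determines $u$, and $u$ determines $\psi$.
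\end{proof}

\section{Sharpness of the range}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
\textbf{Step 1: $p>2$.} Here the classical corner singularity suffices. Take a triangle with an angle $\vartheta_0<\pi$ such that $(2-\pi/\vartheta_0)p\ge2$. In polar coordinates at that vertex let $\phi=\chi(|y|)\,|y|^{\pi/\vartheta_0}\cos(\pi\vartheta/\vartheta_0)$, where $\chi$ is a smooth cutoff with small support and $\chi=1$ near $0$. Then $\phi\in W_\nu^{2,2}\setminus W^{2,p}$ and $\Delta\phi$ is bounded. So $((T-t)\phi,0)$ is the unique $\cH_2$-solution for a bounded $f$. Since $\cH_p\subset\cH_2$, there is no solution in $\cH_p$.

\textbf{Step 2: a thin simplex.} Let $1<p<1+\sqrt\rho$. Then $\frac\rho{p-1+\rho}>\frac{p-1}p$, so we can fix $n$ large and $\eps>0$ small with
\begin{equation}\label{nbig}
\frac{\rho(1-\eps)^2(n-1)}{p-1+\rho}>\frac{n(p-1)}p .
\end{equation}
Let $\mathcal C\subset\{y^1\ge(1-\eps)|y|\}$ be a simplicial cone with vertex $0$ and nonempty interior, and let $\cD=\mathcal C\cap\{y^1\le1\}$.

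The normals of $\mathcal C$ are orthogonal to the radius. So the norm of reflected Brownian motion in $\mathcal C$ started at $0$ is an $n$-dimensional Bessel process, whose mean at time $1$ is at least $\sqrt{n-1}$. By scaling, the first coordinate has mean $c_0\sqrt s$ at time $s$, with $c_0\ge(1-\eps)\sqrt{n-1}$.

For small $\theta$ let $U=\cD\cap B(0,\theta)$ and $\mathsf m(s)=|U|^{-1}\int_\cD y^1P_s1_U\,dy$. This is the mean first coordinate of the motion in $\cD$ started uniformly in $U$. Two motions in $\cD$ with the same noise never move apart, and the motions in $\cD$ and $\mathcal C$ agree until they reach $\{y^1=1\}$. By Lemma \ref{basic}(a),
\begin{equation}\label{mean}
\mathsf m(s)=c_0\sqrt s+O(\theta+s),\qquad 0<s\le T .
\end{equation}

\textbf{Step 3: the noise that leads to the vertex.} Let $y$ be the reflected Brownian motion in $\cD$ driven by $w=\sqrt\rho\,W+\sqrt{1-\rho}\,B$, with $y_0=\Upsilon$. It is stationary. For $t\in[T/2,T]$ put
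\[
I_t(w)=-\int_0^{t-\theta^2}(t-s)^{-1/2}\,dw^1_s,\qquad \ell_t=\operatorname{Var}I_t(w)=2\log(1/\theta)+O(1).
\]
By \eqref{ito-eig} and approximation in $L^2$, we have $1_U(y_t)=P_t1_U(y_0)+\int_0^tDP_{t-s}1_U(y_s)\cdot dw_s$. Also $\int_\cD D_1P_s1_U\,dy=-2|U|\,\mathsf m'(s)$. It\^o's isometry, stationarity, integration by parts and \eqref{mean} give
\[
E\big[I_t(w)\,\big|\,y_t\in U\big]=2\int_{\theta^2}^ts^{-1/2}\,\mathsf m'(s)\,ds=c_0\ell_t+O(1).
\]

\textbf{Step 4: the free term.} Let $a=\sqrt\rho\,c_0/(p-1+\rho)$ and
\[
f_t(y)=1_{[T/2,T]}(t)\,1_U(y)\,\exp\big(aI_t(W)\big).
\]
Then $f\in\sL^2(L^2)$ and $\nn f_p\le C\theta^{\,n/p-pa^2}$. Write $W=\sqrt\rho\,w+\sqrt{1-\rho}\,w^\perp$, where the Wiener process $w^\perp$ is independent of $(w,\Upsilon)$. Integrate out $w^\perp$ and apply Jensen's inequality given $\{y_t\in U\}$:
\[
Ef_t(y_t)\ge c\,\theta^n\exp\Big(\ell_t\big(\tfrac12a^2(1-\rho)+a\sqrt\rho\,c_0\big)\Big),\qquad t\in[T/2,T].
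\]
Let $(u,\psi)$ be the $\cH_2$-solution with $F=f$ and $G=0$. By Theorem \ref{link}(ii), $Eu_0(\Upsilon)=E\int_0^Tf_t(y_t)\,dt$. Hence
\[
\frac{\|u_0\|_1}{\nn f_p}\ge c\,\theta^{\,b},\qquad b=\frac{n(p-1)}p-\frac{\rho c_0^2}{p-1+\rho}.
\]
By \eqref{nbig}, $b<0$, so the ratio is unbounded as $\theta\to0$.

If the problem were uniquely solvable in $\cH_p^0$ for every $f\in\sL^p(L^p)$, the open mapping theorem would give $\|u_0\|_1\le C\nn f_p$. Since $\cH_2\subset\cH_p$, this bound would apply to the solutions above, which is a contradiction.
\end{proof}

\appendix
\section{Two quoted results}

The transition semigroup of reflected Brownian motion in a bounded convex domain is the Neumann heat semigroup $P_t=e^{-tA}$; see \cite{BH} and \cite[Section 3]{WY}. In particular it is symmetric. Symmetry extends to unbounded convex sets by intersecting them with large balls.

\begin{thm}\label{app-laplace}
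Let $\cD\subset\bR^n$ be bounded and convex with nonempty interior.
\begin{enumerate}[(i)]
\item (\cite{AJ}; see also \cite[Theorem 4.4]{WY}). For $1<p\le2$, the domain of $A$ in $L^p$ is $W^{2,p}_\nu$, and $\|u\|_{W^{2,p}}\le C(\|\Delta u\|_p+\|u\|_p)$ on this space.
\item (\cite{AT}). For $1<p\le2$, the domain of $(1+A)^{1/2}$ in $L^p$ is $W^{1,p}$, with equivalent norms.
\item (\cite{Cow,KW}). For $1<r<\infty$, the operator $1+A$ has a bounded $H^\infty$-calculus of angle less than $\pi/2$ on $L^r$. Consequently, the solution of $\dot z+Az=g$, $z_0=0$, satisfies $\|(1+A)z\|_{L^r(0,T;L^r)}\le C\|g\|_{L^r(0,T;L^r)}$, and
\begin{equation}\label{square}
\Big\|\Big(\int_0^1|P_th|^2\,dt\Big)^{1/2}\Big\|_r\le C\|(1+A)^{-1/2}h\|_r .
\end{equation}
\end{enumerate}
\end{thm}

\begin{thm}[Borell \cite{Bor}]\label{app-borell}
Let $Z,Z'$ be jointly Gaussian standard vectors in $\bR^N$ with $E[Z_iZ'_j]=\sqrt\rho\,\delta_{ij}$. Among Borel sets $\sfA,\sfA'$ of prescribed Gaussian measures, $\bP(Z\in\sfA,Z'\in\sfA')$ is largest for half-spaces $\{z^1>a\}$ and $\{z^1>a'\}$.
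\end{thm}

By duality and the layer-cake formula, every $L^r$-norm of $\bP(Z\in\sfA\,|\,Z')$, $1<r<\infty$, is largest for a half-space of the same measure. Approximation by events that depend on finitely many increments extends this to the pair $(w,\hat W)$ of Section 3.

\begin{thebibliography}{99}

\bibitem{AJ} V.~Adolfsson and D.~Jerison, \emph{$L^p$-integrability of the second order derivatives for the Neumann problem in convex domains}, Indiana Univ. Math. J., 43 (1994), pp.~1123--1138.

\bibitem{ATW} M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang, \emph{Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below}, Bull. Sci. Math., 130 (2006), pp.~223--233.

\bibitem{AT} P.~Auscher and P.~Tchamitchian, \emph{Square roots of elliptic second order divergence operators on strongly Lipschitz domains: $L^p$ theory}, Math. Ann., 320 (2001), pp.~577--623.

\bibitem{BH} R.~F. Bass and P.~Hsu, \emph{Some potential theory for reflecting Brownian motion in H\"older and Lipschitz domains}, Ann. Probab., 19 (1991), pp.~486--508.

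\bibitem{BQ} E.~Bayraktar and J.~Qiu, \emph{Controlled reflected SDEs and Neumann problem for backward SPDEs}, Ann. Appl. Probab., 29 (2019); arXiv:1706.06284.

\bibitem{Bor} C.~Borell, \emph{Geometric bounds on the Ornstein--Uhlenbeck velocity process}, Z. Wahrsch. Verw. Gebiete, 70 (1985), pp.~1--13.

\bibitem{BLL} R.~Buckdahn, J.~Li, and Y.~Li, \emph{Stochastic differential games with random coefficients and state constraints: associated stochastic Hamilton--Jacobi--Bellman--Isaacs equations with Neumann boundary conditions}, arXiv:2610.28062.

\bibitem{BN} K.~Burdzy and D.~Nualart, \emph{Brownian motion reflected on Brownian motion}, Probab. Theory Related Fields, 122 (2002), pp.~471--493.

\bibitem{CN} J.~Cheeger and A.~Naber, \emph{Lower bounds on Ricci curvature and quantitative behavior of singular sets}, Invent. Math., 191 (2013), pp.~321--339.

\bibitem{Cow} M.~G. Cowling, \emph{Harmonic analysis on semigroups}, Ann. of Math., 117 (1983), pp.~267--283.

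\bibitem{DQT} K.~Du, J.~Qiu, and S.~Tang, \emph{$L^p$ theory for super-parabolic backward stochastic partial differential equations in the whole space}, Appl. Math. Optim., 65 (2012); numbering as in arXiv:1006.1171.

\bibitem{DT} K.~Du and S.~Tang, \emph{Strong solution of backward stochastic partial differential equations in $C^2$ domains}, Probab. Theory Related Fields, 154 (2012), pp.~255--285.

\bibitem{EQW} R.~Elliott, J.~Qiu, and W.~Wei, \emph{Optimal liquidation in target zone models and Neumann problem of backward SPDEs with singular terminal condition}, arXiv preprint, November 2019.

\bibitem{FS} C.~Fefferman and E.~M. Stein, \emph{Some maximal inequalities}, Amer. J. Math., 93 (1971), pp.~107--115.

\bibitem{GHQ} P.~Graewe, U.~Horst, and J.~Qiu, \emph{A non-Markovian liquidation problem and backward SPDEs with singular terminal conditions}, SIAM J. Control Optim., 53 (2015), pp.~690--711.

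\bibitem{HMS} B.~Hambly, J.~Meier, and A.~S{\o}jmark, \emph{An SPDE with Robin-type boundary for a system of elastically killed diffusions on the positive half-line}, arXiv:2210.09740.

\bibitem{Kha} R.~Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.

\bibitem{KR} K.-H. Kim and J.~Ryu, \emph{The Neumann problem for stochastic partial differential equations}, arXiv:2610.24493.

\bibitem{KL} N.~V. Krylov and S.~V. Lototsky, \emph{A Sobolev space theory of SPDEs with constant coefficients in a half space}, SIAM J. Math. Anal., 31 (1999), pp.~19--33.

\bibitem{KW} P.~C. Kunstmann and L.~Weis, \emph{Maximal $L_p$-regularity for parabolic equations, Fourier multiplier theorems and $H^\infty$-functional calculus}, in Lecture Notes in Math. 1855, Springer, 2004, pp.~65--311.

\bibitem{Led} S.~Ledger, \emph{Sharp regularity near an absorbing boundary for solutions to second order SPDEs in a half-line with constant coefficients}, arXiv:1303.6894.

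\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Tan} H.~Tanaka, \emph{Stochastic differential equations with reflecting boundary condition in convex regions}, Hiroshima Math. J., 9 (1979), pp.~163--177.

\bibitem{WY} F.-Y. Wang and L.~Yan, \emph{Gradient estimate on the Neumann semigroup and applications}, arXiv:1009.1965.

\end{thebibliography}

\end{document}
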